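\documentclass[aps,pra,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\p}{\mathfrak p}
\newcommand{\Ch}{\mathcal C}
\newcommand{\sD}{\mathsf D}

\begin{document}

\title{Exact generating functions of the zero-dimensional supersymmetric\\ non-linear sigma models in the ten symmetry classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ran\c con and Balog obtained the generating function of the $4\times4$ supersymmetric sigma model of the unitary class for a general source. We obtain it, up to the normalization of the measure, in all ten symmetry classes, for any numbers of bosonic and fermionic components, and with topological terms. The formulas are written for real, ordered eigenvalues of the source. By analytic continuation they determine the generating function for every source, Grassmann entries included, whose bosonic block obeys the usual positivity condition. In the orthogonal and symplectic classes, the result is a finite sum of derivatives of determinants of one-dimensional integrals. In classes BDI, CII, CI and DIII, its square is an elementary factor times a single determinant of Bessel functions and their one-dimensional integrals. For Efetov's $8\times8$ orthogonal model we find a two-term formula that depends on five invariants.
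\end{abstract}

\maketitle

\section{Introduction}

The universal spectral properties of disordered and chaotic systems are described by zero-dimensional supersymmetric non-linear sigma models \cite{Efetov}. There are ten families of them, one for each symmetry class \cite{Zirnbauer}. All the correlation functions of such a model are contained in
\begin{equation}
Z[J]=\int\mathcal DQ\,\chi(Q)\,e^{-\Str(JQ)},\qquad Q^2=1,
\label{Z}
\end{equation}
where $J$ is a general supermatrix and $\chi$ is a possible topological term. Ran\c con and Balog \cite{RB} evaluated $Z[J]$ for the $4\times4$ model of the unitary class, in terms of three invariants of $J$. They left the other classes as an open problem, and singled out the orthogonal one, where the saddle-point approximation is not exact.

In the four classes with Dyson index $\beta=2$, the answer for diagonal sources is known from random matrix theory and localization formulas: see Refs.~\cite{AS,FS} for class A, \cite{SV,FA} for AIII, and \cite{HPZ} for C and D. The six classes with $\beta=1,4$ are harder. The Pfaffian formulas for averages of characteristic polynomials \cite{NN,BS,KG} correspond to sources whose eigenvalues are all doubly degenerate. A generic source has simple eigenvalues in one of its two sectors, and these stand for square roots of characteristic polynomials. In the orthogonal class, Fyodorov and Nock \cite{FN} treated two square roots and a special case of four, whereas Efetov's model requires four general ones. There are also expansions in super Jack polynomials for finite matrices \cite{Matsumoto,DL}, and results on compact orthosymplectic integrals of low dimension \cite{GK}.

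Here we evaluate the superintegral \eqref{Z}, up to a constant, in all ten classes and for every size. The contribution lies in the six classes with $\beta=1,4$, with both sectors present. The other four come from the same proof and are included for completeness.

The proof does not use a mapping of random matrices onto the sigma model. We turn the constraint $Q^2=1$ into differential equations, as Br\'ezin and Gross did for unitary integrals \cite{BG}. These are confluent forms of the systems of Muirhead, Kaneko, and Desrosiers and Liu \cite{Muirhead,Kaneko,DL}. The uniqueness theorems of those works concern solutions analytic at the origin, which $Z$ in general is not. We prove one that suits a non-compact bosonic sector, and then construct the solution. For the Wigner--Dyson classes we use Coulomb gas integrals of Dotsenko--Fateev type \cite{DF}; related formulas for ordinary compact integrals appear in Ref.~\cite{Onatski}. For the other classes we square a Pfaffian and reduce it to a determinant of fixed size. This step is inspired by the relations between $\beta=1,4$ and $\beta=2$ found by Widom \cite{Widom} and by Forrester and Rains \cite{FR}.

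Section~\ref{sec_def} defines the models and derives their differential equations. Section~\ref{sec_calc} states and proves the formulas. Section~\ref{sec_old} compares them with earlier results, and Section~\ref{sec_disc} concludes. The determinant identities are proved in the Appendix.

\section{The ten generating functions: definition, symmetries and invariance\label{sec_def}}

\subsection{Definition of the models}

Supermatrices act on $V=V_B\oplus V_F$. We use $\Str=\tr_B-\tr_F$, the opposite of the convention of Ref.~\cite{RB}, so the weight in Eq.~\eqref{Z} is the same as there. A supermatrix $X_B\oplus X_F$ with complex entries is called numerical.

A class involves up to two structures. One is a numerical involution $\Sigma$. The other is a transposition $X\mapsto X^T$, the adjoint for an even non-degenerate bilinear form. This form is either symmetric on $V_B$ and antisymmetric on $V_F$ ($\eta=1$), or the reverse ($\eta=-1$). Let $G$ be the complex supergroup that preserves these structures, $\mathfrak g$ its Lie superalgebra, and $\p$ the space of supermatrices defined in Table~\ref{tab}. The first three classes are the Wigner--Dyson (WD) classes.

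\begin{table}[h]
\begin{tabular}{llcccc}
\hline
Class & Constraints on $X\in\p$ & $\quad\eta\quad$ & $\quad\beta\quad$ & $\quad\varepsilon\quad$ & $\kappa$\\
\hline
A & none & & 2 & & \\
AI & $X^T=X$ & $+$ & 1 & & \\
AII & $X^T=X$ & $-$ & 4 & & \\
AIII & $\Sigma X=-X\Sigma$ & & 2 & $0$ & $\nu$\\
BDI & $\Sigma X=-X\Sigma$, $X^T=X$, with $\Sigma^T=-\Sigma$ & $+$ & 1 & $1$ & $(\nu-1)/2$\\
CII & $\Sigma X=-X\Sigma$, $X^T=X$, with $\Sigma^T=-\Sigma$ & $-$ & 4 & $-1$ & $2\nu+1$\\
C & $X^T=-X$ & $+$ & 2 & $-1$ & $1/2$\\
D & $X^T=-X$ & $-$ & 2 & $1$ & $\nu-1/2$\\
CI & $\Sigma X=-X\Sigma$, $X^T=X$, with $\Sigma^T=\Sigma$ & $+$ & 1 & $-1$ & $0$\\
DIII & $\Sigma X=-X\Sigma$, $X^T=X$, with $\Sigma^T=\Sigma$ & $-$ & 4 & $1$ & $2\nu$\\
\hline
\end{tabular}
\caption{The ten classes. The numbers $\varepsilon$ and $\kappa$ are derived in Lemma~\ref{lem_pde}.\label{tab}}
\end{table}

Fix a Hermitian product compatible with these structures, and a numerical Hermitian $\Lambda\in\p$ with $\Lambda^2=1$. The field is $Q=U\Lambda U^{-1}$ with $U\in G$, and $\mathcal DQ$ is the invariant Berezin measure. As in Ref.~\cite{Zirnbauer}, the numerical part of $Q$ runs over the real domain where $Q_F$ is Hermitian and $\Lambda_BQ_B$ is Hermitian positive definite. Since $Q\in\p$, we may take $J\in\p$ without loss of generality.

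The topological term is as follows. In classes AIII, BDI and CII we write, in the grading of $\Sigma$,
\[
Q=\begin{pmatrix}0&Y\\Y^{-1}&0\end{pmatrix},\qquad J=\begin{pmatrix}0&M\\\tilde M&0\end{pmatrix},
\]
with $Y=1$ at $Q=\Lambda$. Then $\chi=\Sdet(Y)^{-\nu}$ in AIII and CII, and $\chi=\Sdet(Y)^{-\nu/2}$ in BDI, where the fermionic square root is a Pfaffian. Here $\nu\geq0$ is an integer; negative values are obtained from $\Sigma\to-\Sigma$. In classes D and DIII the domain has two components. They are exchanged by an orthogonal reflection in $V_F$, which we use to transport the measure. We give the second component the weight $\chi=(-1)^\nu$, with $\nu\in\{0,1\}$. In the remaining classes $\chi=1$.

\subsection{Convergence\label{sec_conv}}

Write $Q=U_0e^\xi\Lambda e^{-\xi}U_0^{-1}$. Here $U_0$ belongs to the ordinary real group that acts transitively on the domain, and $\xi\in\mathfrak g$ has only Grassmann entries and anticommutes with $\Lambda$. By invariance, $\mathcal DQ$ is the product of the Haar measure and a Berezin measure in $\xi$. The integral over $\xi$ leaves $e^{-\tr J_BQ_B+\tr J_FQ_F}$ times a polynomial in $J$, whose coefficients grow at most polynomially with $Q_B$. Hence $Z$ is holomorphic on the convex set where the numerical part of $J$ satisfies
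\begin{equation}
J_B\Lambda_B+(J_B\Lambda_B)^\dagger>0.
\label{conv}
\end{equation}
On this set, integrations by parts produce no boundary terms.

The function $Z$ is not identically zero. Indeed, derivatives in the Grassmann entries of $J$ can insert a product of odd entries of $Q$ that saturates the integral over $\xi$ and is non-zero at $U_0=1$. What remains is the Laplace transform of a non-zero measure.

\subsection{Symmetries and invariance}

\subsubsection{The invariants of the source}

Choose a maximal commuting family of numerical Hermitian elements of $\p$ that contains $\Lambda$. We call its elements diagonal sources. They are
\[
J=\sum_{a=1}^re_a\Pi_a\quad\text{(WD classes)},\qquad J=\sum_{a=1}^re_a(\Pi_a-\Pi_{-a})\quad\text{(other classes)},
\]
where the $\Pi$'s are projectors. In the second case we label them so that $\Lambda=\sum_a(\Pi_a-\Pi_{-a})$. The number $d_a=\Str\Pi_a$ equals $d_B$ for a bosonic eigenvalue and $d_F$ for a fermionic one. By Kramers degeneracy,
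\[
(d_B,d_F)=(1,-2),\ (1,-1),\ (2,-1)\quad\text{for }\beta=1,2,4.
\]
We put $\theta=-1/(d_Bd_F)$.

The invariants are $z_a=e_a$ in the WD classes and $z_a=e_a^2$ in the others. The fermionic ones are denoted $x_1<\dots<x_m$ and the bosonic ones $y_1<\dots<y_n$, with $m+n=r$. We work in the following chamber $\Ch$. In the WD classes, $y_j$ has the sign of $\Lambda$ on its eigenspace, and the $x_i$ lie between the negative and the positive $y_j$. In the other classes, $0<x_1<\dots<x_m<y_1<\dots<y_n$.

At a diagonal source in $\Ch$, the map $X\mapsto[J,X]$ is semisimple and exchanges $\mathfrak g$ and $\p$. Its kernel in $\p$ is spanned by the diagonal sources. By the inverse function theorem, every source whose numerical part is close to this one is conjugate under $G$ to a diagonal source, with eigenvalues that may have complex and nilpotent parts. The invariance of the measure then gives
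\begin{equation}
Z[J]=\Theta(J)\,F(z_1,\dots,z_r).
\label{ZF}
\end{equation}
Here $\Theta=\Sdet(M)^{\nu/d_F}$ in AIII, BDI and CII, which transforms like $\chi$. In D and DIII we choose $\Theta=\prod_ae_a^{-\nu d_a}$, and elsewhere $\Theta=1$. The Grassmann entries of $J$ enter $F$ only through the eigenvalues, which are the zeros and poles of $\Sdet(t-J)$. Since $Z$ is holomorphic, the values of $F$ on $\Ch$ determine it on the whole set \eqref{conv}.

\subsubsection{Regularity and decay}

The function $F$ has two properties that will characterize it.
\begin{itemize}
\item[(R)] When all the $|y_j|$ are large, $F$ extends to a symmetric holomorphic function of $x$ on the polydisc $|x_i|<1$.
\item[(D)] When the bosonic $e_a$ are multiplied by $R\to\infty$, one has $|F|\leq e^{-\tr|J_B|+o(R)}$, locally uniformly in the starting point in $\Ch$.
\end{itemize}

To see (R), note that $Z$ is entire in the fermionic $e_a$, and that their permutations are realized in the compact part of $G$. In C and CI, sign changes are realized there too, so $Z$ is even in each of them. In D and DIII it has parity $(-1)^\nu$ by construction. In the three remaining non-WD classes, the phase rotation $(M_a,\tilde M_a)\to(uM_a,\tilde M_a/u)$ of one fermionic block multiplies $Z$ by $u^\nu$. Thus $Z$ is $M_a^\nu$ times an entire function of $M_a\tilde M_a$.

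To see (D), put $H=\Lambda_BQ_B>0$. Then $H^{-1}=\Lambda_BH\Lambda_B$, so
\[
\tr J_BQ_B=\tfrac12\tr|J_B|(H+H^{-1})\geq\tr|J_B|.
\]
An arbitrarily small fraction of this action is enough to make the integral converge, and the rest gives the bound.

\subsubsection{The non-linear constraint}

Let $D_a=d_a^{-1}\partial/\partial z_a$, and define
\begin{align}
\mathcal L_a&=D_a^2+\theta\sum_{b\neq a}d_b\frac{D_a-D_b}{z_a-z_b},\\
\mathcal H_a&=z_aD_a^2+\Big(\theta d_a-\frac{\kappa}{d_B}\Big)D_a+\theta\sum_{b\neq a}d_b\frac{z_aD_a-z_bD_b}{z_a-z_b}.
\end{align}

\begin{lemma}\label{lem_pde}
For $a=1,\dots,r$, the function $F$ satisfies
\begin{align}
&\mathcal L_aF=F,\qquad\sum_bd_bD_bF=-(\Str\Lambda)F&&\text{(WD classes)},\label{sysA}\\
&\mathcal H_aF=F&&\text{(other classes)}.\label{sysB}
\end{align}
\end{lemma}

\begin{proof}
The first-order equation expresses $\Str Q=\Str\Lambda$. For the others, define the matrix derivative $\nabla$, with values in $\p$, by $\delta f=\Str(\delta J\,\nabla f)$. The constraint $Q^2=1$ gives the matrix equation $\nabla\nabla Z=Z$.

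Take first $\nu=0$. By invariance, $\nabla F=\sum_af_a\Pi_a$ with $f_a=\sD_aF$. Here $\sD_a=D_a$ in the WD classes. In the others $\sD_a=e_aD_a$, and the sum includes the negative labels, with $e_{-a}=-e_a$, $f_{-a}=-f_a$ and $d_{-a}=d_a$. First-order perturbation theory gives
\[
\delta(\nabla F)=\sum_a\delta f_a\,\Pi_a+\sum_{a\neq b}\frac{f_a-f_b}{e_a-e_b}\,\Pi_b\,\delta J\,\Pi_a .
\]
For unconstrained $J$ and constant numerical $X$, one has $\nabla(XJ)=\Str X$ and $\nabla(XJ^T)=\eta X^T$. The projection on $\p$ is an average over $g=1$, $2$ or $4$ of the maps $J\mapsto J$, $\pm J^T$, $-\Sigma J\Sigma$, $-\Sigma J^T\Sigma$. Moreover $\Sigma\Pi_b\Sigma=\Pi_{-b}$ and $\Str(\Pi_b\Sigma)=0$. Finally $\Pi_b^T=\Pi_{-b}$ in C and D, while $\Pi_b^T=\Pi_b$ in the other classes with a transposition. Hence, with the projectors held constant,
\[
\nabla(\Pi_bJ)\,\Pi_a=g^{-1}(d_b+\varepsilon\delta_{b,-a})\,\Pi_a\qquad(b\neq a),
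\]
where $\varepsilon$ is given in Table~\ref{tab}. The coefficient of $\Pi_a$ in the matrix equation is therefore
\begin{equation}
\sD_a^2F+\frac1g\sum_{b\neq a}(d_b+\varepsilon\delta_{b,-a})\frac{f_a-f_b}{e_a-e_b}=F.
\label{radial}
\end{equation}
In the WD classes $1/g=\theta$, and this is Eq.~\eqref{sysA}. In the others $2/g=\theta$. We combine the terms $\pm b$, and use $\sD_a^2=z_aD_a^2+D_a/(2d_a)$ and $\theta d_a-1/d_a=\theta(d_B+d_F)$. This gives Eq.~\eqref{sysB} with $\kappa/d_B=\theta(d_B+d_F-\varepsilon)/2$.

Now let $\nu>0$ in AIII, BDI or CII. With $\Sigma_\pm=(1\pm\Sigma)/2$, we have $\nabla\Theta=(\nu/d_F)\Theta\,\Sigma_-J^{-1}$. Therefore
\[
\Sigma_-\nabla\nabla Z=\nabla(\Theta\,\Sigma_+\nabla F)=\Theta\,\Sigma_-\big[\nabla\nabla F+(\nu/d_F)J^{-1}\nabla F\big].
\]
This adds $(\nu/d_F)D_aF$ to the left side of Eq.~\eqref{radial}, and so adds $\beta\nu/2$ to $\kappa$.

In D and DIII with $\nu=1$, the function $Z$ itself obeys the equations found for $\nu=0$. Extracting $\Theta$ replaces $D_a$ by $D_a-1/(2z_a)$. The terms in $1/z_a$ cancel, and $\kappa$ increases by $d_B$.
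\end{proof}

\section{Calculation of the generating functions\label{sec_calc}}

\subsection{Explicit form in the ten classes}

The symbol $\doteq$ means equality up to a non-zero factor independent of the source, and $\Delta$ is the Vandermonde determinant.

For $\beta=1,4$, call $z_a$ \emph{simple} if $|d_a|=1$ and \emph{double} if $|d_a|=2$. Put
\[
P(t)=\prod_{\rm simple}(t-z_a),\qquad A(t)=\prod_{\rm double}(t-z_a),\qquad l=\deg P,\qquad h=\deg A,
\]
and let $\Delta_A$ be the Vandermonde determinant of the double invariants. To each simple invariant we attach an interval:
\[
\gamma_j=(y_j,y_{j+1})\quad(\beta=1),\qquad\qquad\gamma_i=(x_{i-1},x_i)\quad(\beta=4).
\]
Here $y_{n+1}=+\infty$, while $x_0=-\infty$ in AII and $x_0=0$ in CII and DIII.

Outside the WD classes, let $\tau=2\kappa+1,\ \kappa,\ \kappa-1$ for $\beta=1,2,4$ respectively, and
\[
\phi_b(t)=(-\sqrt t)^{\,b}\,I_{\tau+b}(2\sqrt t/\theta),\qquad\psi_b(t)=(\sqrt t)^{\,b}\,K_{\tau+b}(2\sqrt t/\theta).
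\]

\begin{theorem}
For all $m$, $n$, $\Lambda$ and $\nu$, the generating function is given by Eq.~\eqref{ZF}, where $F$ takes the following values on $\Ch$.

(i) In class A,
\begin{equation}
F\doteq\sum_{\Lambda'}e^{-\Str(J\Lambda')}\prod_{a:\,\Lambda'_a=1}\ \prod_{b:\,\Lambda'_b=-1}(z_a-z_b)^{-d_ad_b}.
\label{FA}
\end{equation}
The sum is over the distinct matrices $\Lambda'$ obtained by permuting the fermionic entries of $\Lambda$.

(ii) In classes AI and AII, let $l_+$ and $h_+$ count the simple and double eigenspaces on which $\Lambda=1$. Then
\begin{align}
F&\doteq e^{\Str J}\oint\Delta(s)^4\,\mathcal G(s)\prod_{v=1}^{h_+}\frac{e^{4\eta s_v}P(s_v)}{A(s_v)^2}\,ds_v,\label{FAI}\\
\mathcal G(s)&=\sum_{\mathbf i}\epsilon_{\mathbf i}\det\left[\int_{\gamma_i}\frac{t^b\,e^{-2\eta t}A(t)\,dt}{\sqrt{|P(t)|}\,\prod_v(t-s_v)^2}\right]_{i\in\mathbf i,\ 0\leq b<l_+}.\nonumber
\end{align}
In AI, the integrals over $s$ take the residues at the $x_i$, and the only term of $\mathcal G$ is $\mathbf i=\{n-l_++1,\dots,n\}$, with $\epsilon_{\mathbf i}=1$. In AII, they take the residues at the positive $y_j$. The sum is then over $1\leq i_1<\dots<i_{l_+}\leq m$ such that all the $j_u=(m-l_++u-i_u)/2$ are integers, and $\epsilon_{\mathbf i}=(-1)^{\sum j_u}$.

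(iii) In classes AIII, C and D,
\begin{equation}
F\doteq\frac{\prod_az_a^{\tau d_a/2}}{\Delta(x)\Delta(y)}\det\begin{bmatrix}\phi_b(x_i)\\\psi_b(y_j)\end{bmatrix}_{0\leq b<r}.
\label{F2}
\end{equation}

(iv) In classes BDI and CI let $(u_b,v_b)=(\psi_b,\phi_b)$, and in CII and DIII let $(u_b,v_b)=(\phi_b,\psi_b)$. Then
\begin{equation}
F^2\doteq\prod_az_a^{\tau d_a/2}\ \frac{\prod_{\rm double}|z_aP(z_a)|^{3/2}}{\Delta_A^6}\ \det\mathsf B.
\label{F14}
\end{equation}
The matrix $\mathsf B$ has columns $0\leq b<l+4h$. It has one row for each interval $\gamma_i$ and four rows for each double invariant $z_a$, namely
\begin{equation}
\int_{\gamma_i}u_b\,\omega\,;\qquad\Res_{z_a}u_b\,\omega,\quad v_b(z_a),\quad v_b'(z_a),\quad v_b''(z_a)\,;\qquad\omega=\frac{dt}{\sqrt{|tP(t)|}\,A(t)^2}.
\label{rows}
\end{equation}
In the residue, the square root is continued from the real axis. In DIII with $\nu=0$, the entries are the limits as $\tau\downarrow-1$.
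\end{theorem}

Since $F$ is analytic, its square determines it up to a global sign. The limit $\tau\downarrow-1$ amounts to setting $\tau=-1$ and adding $|P(0)|^{-1/2}A(0)^{-2}$ to the entry of $\gamma_1$ in column $0$.

To prove the theorem, we show that the equations have at most one solution with properties (R) and (D), up to a factor. We then show that each formula defines a non-zero solution with these properties.

\subsection{Uniqueness\label{sec_uniq}}

Each equation has the form $\sD_a^2F=F+{}$first-order terms, and $\sD_a$ is a constant multiple of $\partial/\partial e_a$. Consider the vector
\[
\Psi=\Big(\prod_{a\in\mathbf a}\sD_a\,F\Big)_{\mathbf a\subset\{1,\dots,r\}}\in\mathbb C^{2^n}\otimes\mathbb C^{2^m}.
\]
By induction on the order, every derivative of $F$ is a combination of the components of $\Psi$, with rational coefficients. So $\Psi$ obeys a linear first-order system. It is singular only at $z_a=z_b$ and, outside the WD classes, at $z_a=0$. In particular, $F=0$ if $\Psi$ vanishes at one point of $\Ch$.

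We use twice the following \emph{propagation} argument. Suppose that the coefficients of a family of such systems converge, and that a family of solutions converges at one point. Then it converges locally uniformly along every complex path that avoids the singular set. It therefore converges on any torus $|x_i|=\rho_i$ with distinct radii smaller than the $|y_j|$. If the first components are holomorphic in $x$ on the enclosed polydisc, they converge there as well, by the maximum principle.

\begin{lemma}\label{lem_uniq}
The solutions of Eq.~\eqref{sysA}, or of Eq.~\eqref{sysB}, on $\Ch$ that satisfy (R) and (D) form a space of dimension at most one.
\end{lemma}

\begin{proof}
We first remove the bosonic variables, if there are any. Fix a small $x$ in the chamber, and put $e_j=R\zeta_j$ for the bosonic eigenvalues, with $\zeta$ generic. The bosonic equations become
\[
\sD_j^2F=F+R^{-1}\mathcal B_jF+O(R^{-2})\Psi .
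\]
Here $\mathcal B_j$ has order at most one, does not depend on $x$, and contains only bosonic derivatives. Outside the WD classes this is because the fermionic derivatives have coefficients $O(R^{-2})$. In the WD classes they enter at order $1/R$ only through their sum, which the second equation in \eqref{sysA} eliminates. All derivatives of the coefficients of the bosonic equations are $O(R^{-2})$. It follows that
\[
\frac{d\Psi}{dR}=\big[(H_0+R^{-1}H_1)\otimes1+O(R^{-2})\big]\Psi,
\]
with $H_0$ and $H_1$ independent of $x$. The matrix $H_0$ is a constant times $\sum_j\zeta_j\sigma^1_j$, where the Pauli matrix $\sigma_j^1$ adds or removes the label $j$. Its eigenvalues $\lambda$ are simple, and the lowest one satisfies $\lambda_0R=-\tr|J_B|$.

A transformation $(1+C/R)\otimes1$ makes $H_1$ diagonal in the eigenbasis $v_\lambda$ of $H_0$. Call its entries $\mu_\lambda$. Levinson's theorem \cite{Eastham} states that a system of this diagonal form, with an integrable remainder, has a fundamental set of solutions
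\[
e^{\lambda R}R^{\mu_\lambda}\big(v_\lambda\otimes w+o(1)\big),
\]
where $w$ runs over a basis. The sum of the $r$ second-order equations is uniformly elliptic near the ray, and its coefficients are bounded with all their derivatives. By interior estimates, (D) holds for all of $\Psi$. Only $\lambda_0$ can then occur, so
\[
e^{-\lambda_0R}R^{-\mu_{\lambda_0}}\Psi\to v_{\lambda_0}\otimes w,
\]
and $w=0$ only if $F=0$.

The equations in the $x$ directions converge to those with $n=0$. By propagation and (R), the function $e^{-\lambda_0R}R^{-\mu_{\lambda_0}}F$ converges near $x=0$ to a symmetric holomorphic solution $f$ of these equations. In the WD classes, $\sum_i\partial_if$ is also a constant multiple of $f$. No component of $v_{\lambda_0}$ vanishes, so $w$ is proportional to the vector of derivatives of $f$. The linear map $F\mapsto f$ is therefore injective.

It remains to show that $f(0)=0$ implies $f=0$. In the fermionic variables $e_i$, the equations read $\mathcal T_i^2f={\rm const}\times f$. Here the $\mathcal T_i$ are the Dunkl operators of type $A_{m-1}$ in the WD classes, and of type $B_m$ in the others. Their multiplicities are $2/\beta$ and, on the short roots of $B_m$, $2(1+\kappa)/\beta-1/2$. Both are non-negative by Table~\ref{tab}. For non-negative multiplicities, $(\bar p(\mathcal T)p)(0)>0$ for every non-zero polynomial $p$ \cite{Dunkl}.

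Suppose that $f\neq0$ and $f(0)=0$, and let $p$ be the homogeneous part of $f$ of lowest degree. Then $\mathcal T_i^2p=0$ for all $i$, and in type $A$ also $\sum_i\mathcal T_ip=0$. Now $\bar p$ is an invariant of positive degree. It thus lies in the ideal generated by the $e_i^2$ and, in type $A$, by $\sum_ie_i$. Hence $\bar p(\mathcal T)p=0$, a contradiction.
\end{proof}

\subsection{The Wigner--Dyson classes}

For variables $t_u$ with charges $c_u\in\{d_B,d_F\}$ and a potential $U$, let
\begin{equation}
\Phi=\prod_ue^{-c_uU(t_u)}\prod_{u<v}(t_u-t_v)^{2\theta c_uc_v}\prod_{u,a}(t_u-z_a)^{-\theta c_ud_a}.
\label{Phi}
\end{equation}
It satisfies
\begin{equation}
\Big[\mathcal L_a+\theta\sum_u\frac{c_uU'(t_u)}{t_u-z_a}\Big]\Phi=-\theta\sum_u\frac{\partial}{\partial t_u}\frac{\Phi}{t_u-z_a}.
\label{coulomb}
\end{equation}
To check this, use $D_a\Phi=\theta\Phi\sum_uc_u/(t_u-z_a)$ and expand both sides. They differ only by terms $\Phi/(t_u-z_a)^2$. The coefficient of such a term is proportional to $(c_u-d_a)(1+\theta c_ud_a)$, which is zero.

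Take $U(t)=2t$, and one variable of charge $d_a$ for each eigenspace on which $\Lambda=1$. The second term on the left of Eq.~\eqref{coulomb} is then $2D_a\Phi$. If total derivatives integrate to zero, it follows that $e^{\Str J}\int\Phi$ solves $\mathcal L_aF=F$. A translation of all the variables gives the second equation in \eqref{sysA}, because $\sum_ad_a-2\sum_uc_u=-\Str\Lambda$. We now choose the contours.

In class A, the bosonic variables encircle the positive $y_j$ and the fermionic ones encircle all the $x_i$. The residues give Eq.~\eqref{FA}.

In AI and AII, call $t$ the variables of charge $\eta$ and $s$ those of charge $-2\eta$. The variables $s$ encircle the points named in the theorem. The variables $t$ interact with each other through $\Delta(t)=\det[t_u^b]$, which produces the determinants.

In AI, we take one $t$ on a loop around each $\gamma_j$ with $j>n-l_+$. The last loop begins and ends at $+\infty$. There are no boundary terms, and collapsing the loops gives Eq.~\eqref{FAI}.

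In AII, we order the $t_u$ along a single contour. It comes from $-\infty$ below the real axis, turns around $x_m$, and returns above. The boundary terms vanish because $\Delta(t)$ does. To collapse the contour, introduce Grassmann generators $\xi_b$, and let $\xi(t)$ be the sum over $b$ of $\xi_b$ times the integrand of column $b$. The ordered integral is the top coefficient of
\[
\sum_k\int_{t_1<\dots<t_k}\xi(t_1)\cdots\xi(t_k)=\Big(1+\int\xi\Big)\exp\int_{t<t'}\xi(t)\xi(t').
\]
This identity follows by differentiating in the endpoint, and its left side is multiplicative when paths are concatenated. The interval $\gamma_j$ is traversed forwards with the phase $k_j=\mathrm i^{\,m-j+1}$, and backwards with the phase $\bar k_j$. The two exponentials cancel, since $k_j^2=\bar k_j^2$. With $X_j=\int_{\gamma_j}\xi$, computed with $\sqrt{|P|}$, we are left with
\[
(1+k_1X_1)\cdots(1+k_mX_m)(1-\bar k_mX_m)\cdots(1-\bar k_1X_1).
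\]
The coefficient of $X_{i_1}\cdots X_{i_{l_+}}$ is $\prod_u\big(k_{i_u}-(-1)^{l_+-u}\bar k_{i_u}\big)$. It vanishes unless all the $j_u$ are integers, and is then a non-zero constant times $\epsilon_{\mathbf i}$. This gives Eq.~\eqref{FAI}.

In all three classes (R) holds, because for large $|y_j|$ the contours around the $x_i$ can be moved outside the unit disc. Property (D) holds because each bosonic integration variable sits at, or to the right of, its own positive $y_j$. Note here that two variables $s$ at the same double pole give no residue, owing to the factor $\Delta(s)^4$.

Finally, these solutions are not zero. Replace $z$ by $Rz$ and let $R\to\infty$. Each integral over an interval concentrates at one endpoint. In each residue at a double pole, the derivative acts at leading order on the exponential. The term that uses the largest $x_i$ dominates all the others, and its leading coefficient is a product of powers of non-zero differences. Lemma~\ref{lem_uniq}, together with $Z\not\equiv0$, proves (i) and (ii).

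\subsection{The seven other classes}

For large even $N$, consider the auxiliary Jacobi integral
\begin{equation}
S_N(z)=\int_{(-\ell,0)^N}|\Delta(t)|^\beta\prod_{u=1}^N\Big[|t_u|^\kappa\prod_a(z_a-t_u)^{d_a/d_F}\,dt_u\Big].
\end{equation}
In DIII with $\nu=0$ we use $\kappa=1/N$ in place of $0$, so that $\tau>-1$ in all cases.

\subsubsection{Construction of a solution}

The integrand is of the form \eqref{Phi}, with all charges equal to $d_B$. Its behaviour under translations and dilations gives
\[
\sum_u\partial_{t_u}\Phi=\Big(\sum_u\frac\kappa{t_u}-\sum_b\partial_{z_b}\Big)\Phi,\qquad\sum_u\partial_{t_u}(t_u\Phi)=\Big(E_N-\sum_bz_b\partial_{z_b}\Big)\Phi,
\]
where $E_N=N[1+\kappa+\beta(N-1)/2+\sum_ad_a/d_F]$. We combine these identities with Eq.~\eqref{coulomb} according to
\[
\frac{t(t+\ell)}{t-z_a}=\frac{z_a(z_a+\ell)}{t-z_a}+(z_a+\ell)+t.
\]
The terms $1/t_u$ cancel, and there are no boundary terms. Note that $\mathcal H_a=z_a\mathcal L_a-(\kappa/d_B)D_a+\theta\sum_bd_bD_b$. Choosing $\ell=\theta E_N\sim N^2/d_F^2$, we obtain
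\begin{equation}
\Big(1+\frac{z_a}\ell\Big)\mathcal H_aS_N=\Big(1-\frac1{E_N}\sum_bz_b\partial_{z_b}\Big)S_N .
\end{equation}
These equations converge to Eq.~\eqref{sysB}. Normalize $S_N$ so that its vector $\Psi$ has unit length at a fixed point of $\Ch$. Along a subsequence, it then converges to a non-zero solution $\tilde F$ of Eq.~\eqref{sysB}. Since $S_N$ is a symmetric polynomial in $x$, propagation shows that $\tilde F$ satisfies (R).

\subsubsection{Identification of the solution}

Let $L=N-r,\ N-n,\ 2N-3h$ for $\beta=1,2,4$ respectively, so that $L^2/\ell\to\theta^{-2}$. Define
\begin{equation}
q_b(t)=\frac{L^{-\tau-b}}{L!}\,\lambda^{-\tau}\frac{d^L}{d\lambda^L}\Big[\lambda^{\tau+L+b}\Big(1-\frac\lambda\ell\Big)^L\Big]\bigg|_{\lambda=-t},\qquad\hat q_b(s)=\int_{-\ell}^0\frac{q_b(t)|t|^\tau}{s-t}\,dt .
\end{equation}
The polynomial $q_b$ has degree $L+b$. It is orthogonal to all polynomials of degree less than $L$, for the weight $|t|^\tau$ on $(-\ell,0)$.

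The Appendix shows that, with constants $c_N$ independent of $z$,
\begin{align}
\det\begin{bmatrix}q_b(x_i)\\\hat q_b(y_j)\end{bmatrix}_{0\leq b<r}&=c_N\,\Delta(x)\Delta(y)\,S_N&&(\beta=2),\label{fin2}\\
\det\mathsf B_N&=c_N\,\Omega\,\Delta_A^9\,S_N^2&&(\beta=1,4).\label{fin14}
\end{align}
Here
\begin{equation}
\Omega=\Delta_A^{-3}\prod_az_a^{-\eta\tau/2}\prod_{\rm double}|z_aP(z_a)|^{-3/2}.
\label{Omega}
\end{equation}
The matrix $\mathsf B_N$ has the rows \eqref{rows}, with two changes. The form $\omega$ is replaced by $\omega_0=t^{-\eta\tau/2}\omega$. The pair $(u_b,v_b)$ is replaced by $(\hat q_b,q_b)$ for $\beta=1$ and by $(q_b,\hat q_b)$ for $\beta=4$.

The binomial expansion, and $L$ integrations by parts, give respectively
\begin{align*}
q_b(t)&=(-t)^b\sum_{j=0}^L\binom Lj\frac{\Gamma(\tau+L+b+j+1)}{L!\,L^{\tau+b}\,\Gamma(\tau+b+j+1)}\Big(\frac t\ell\Big)^j\ \longrightarrow\ \theta^{\tau+b}\,t^{-\tau/2}\phi_b(t),\\
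\hat q_b(t)&=\int_0^{\ell/L}u^{\tau+b-1}\Big(1-\frac{Lu}\ell\Big)^L\Big(1+\frac t{Lu}\Big)^{-L-1}du\ \longrightarrow\ 2\theta^{\tau+b}\,t^{\tau/2}\psi_b(t).
\end{align*}
The convergence is locally uniform, derivatives included, for $t\in\mathbb C$ and for $t>0$ respectively. For fixed $k\leq L$ we have $(1+t/Lu)^{-L}\leq(ku/t)^k$. This bound justifies the second limit, and also the limit under the integral over the unbounded interval. In DIII with $\nu=0$, the constant term $(1+o(1))/\Gamma(\tau+1)$ of $q_0$ reproduces the limit $\tau\downarrow-1$. Therefore
\[
\lim_{N\to\infty}\det\mathsf B_N\doteq\prod_{\rm double}z_a^{-3\eta\tau/2}\,\det\mathsf B .
\]
By Eqs.~\eqref{fin2} and \eqref{fin14}, the right sides of Eqs.~\eqref{F2} and \eqref{F14} are constant multiples of $\tilde F$ and $\tilde F^2$.

We must check that the constant is not zero. Put $z=R^2\zeta$, let $R\to\infty$, and divide column $b$ by $R^b$. In a complex neighbourhood of any $\zeta>0$,
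\[
R^{-b}\frac{\psi_b}{\psi_0}(R^2\zeta)\to(\sqrt\zeta)^b,\qquad R^{-b}\frac{\phi_b}{\phi_0}(R^2\zeta)\to(-\sqrt\zeta)^b .
\]
Each integral concentrates at the simple invariant attached to its interval. In each residue, the derivative acts at leading order on the exponential factor of $u_0$. After division by their entry in column $0$, these rows tend to $(\eta\sqrt{\zeta_a})^b$. The rows $v_b,v_b',v_b''$ are equivalent to those formed with $v_b/v_0$. These tend, after rescaling, to $(-\eta\sqrt{\zeta_a})^b$ and its first two derivatives. The limit is a confluent Vandermonde determinant with distinct nodes, which is non-zero. For $\beta=2$ the same argument gives an ordinary Vandermonde determinant.

So $\tilde F$ is given by Eq.~\eqref{F2} or \eqref{F14}, and (D) can be read from these formulas. Up to powers, the rows attached to $y_j$ contribute $e^{-2\sqrt{y_j}}$ to $\tilde F$ for $\beta=2$. They contribute $e^{-4\sqrt{y_j}}$ to $\tilde F^2$ for $\beta=1$, and $e^{(4-12)\sqrt{y_j}}$ to $\tilde F^2$ for $\beta=4$. In each case this matches $\tr|J_B|=2d_B\sum_j\sqrt{y_j}$. Lemma~\ref{lem_uniq} gives $F\doteq\tilde F$, which completes the proof of the theorem.

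\subsection{Efetov's orthogonal model}

The $8\times8$ model of class AI has $l=4$, $l_+=2$, $h=2$ and $h_+=1$. Define
\[
\{f,g\}=\int_{y_3}^{y_4}dt\int_{y_4}^\infty dt'\,\frac{f(t)g(t')-g(t)f(t')}{\sqrt{|P(t)P(t')|}}\,e^{-2t-2t'} .
\]
Let $\delta=x_1-x_2$ and $w=t-x_1$, write $P(t)=\sum_{k=0}^4p_kw^k$, and introduce the cubic polynomial
\[
C(t)=4p_0+p_1-\frac{2p_0}\delta+\delta\Big(p_3w+2w^2-4\,\frac{P(t)-p_0}w\Big).
\]
With the normalization $Z[\Lambda]=1$, the theorem gives
\begin{equation}
Z[J]=\frac{e^{y_1+y_2+y_3+y_4+2\delta}}{2\pi\delta^2}\,\{C,\,t-x_2\}+(x_1\leftrightarrow x_2).
\label{GOE}
\end{equation}

Indeed, $\mathcal G(s)=\{A/(t-s)^2,A/(t-s)\}$. The residue at $x_1$ in Eq.~\eqref{FAI} is therefore
\[
\frac{e^{4x_1}}{\delta^2}\Big\{4p_0+p_1-\frac{2p_0}\delta+\delta\Big(\frac{4p_0+p_1}w+\frac{2p_0}{w^2}\Big),\ t-x_2\Big\}.
\]
The derivative of $e^{-2t}\sqrt{|P|}/w$ integrates to zero on both intervals. We may thus add $\delta[(P'-4P)/w-2P/w^2]$ to the first argument, which turns it into $C$. To fix the constant, let $x_1,y_3,y_4\to1$ and $x_2,y_1,y_2\to-1$. The integrals become elementary, and the two terms of Eq.~\eqref{GOE} tend to $1$ and $0$.

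The expression \eqref{GOE} is invariant under a common shift of the six eigenvalues. Five invariants therefore suffice. Ref.~\cite{RB} anticipated seven; the difference comes from the Kramers degeneracy of the projection of $J$ on $\p$.

\section{Recovering earlier results\label{sec_old}}

\subsection{The $4\times4$ unitary model}

Take class A with $m=n=2$ and $\tr\Lambda_B=\tr\Lambda_F=0$. Put $I_F=x_1-x_2$, $I_B=y_2-y_1$ and $i_1=(\Str J)^2$. Since $4(x_1-y_1)(y_2-x_2)=(I_B+I_F)^2-i_1$, the two terms of Eq.~\eqref{FA} add up to
\[
e^{-I_B}\Big(\cosh I_F+\frac{I_F^2+I_B^2-i_1}{2I_FI_B}\sinh I_F\Big).
\]
This is the main result of Ref.~\cite{RB}.

\subsection{Two square roots in the orthogonal class}

Take class AI with $l=h=2$, $l_+=h_+=1$ and $y_2=-y_1=y$. The poles in $t$ are removed by the same total derivative as above, and Eq.~\eqref{FAI} becomes
\[
F\doteq\frac{(y^2-x_1x_2)(2\delta\cosh2\delta-\sinh2\delta)K_0(2y)+2\delta^2y\sinh(2\delta)K_1(2y)}{\delta^3}.
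\]
This agrees with Eq.~(17) of Ref.~\cite{FN} at the band centre, in units where $\pi\rho=2$. It was obtained there from a large-$N$ analysis of the Gaussian orthogonal ensemble.

\subsection{The chiral unitary class}

In class AIII we have $\tau=\nu$. For a diagonal source, $\Theta$ cancels the product $\prod_az_a^{\tau d_a/2}$ in Eq.~\eqref{F2}. What remains is the partially quenched partition function of Refs.~\cite{SV,FA}.

\section{Discussion\label{sec_disc}}

In every class, the constraint $Q^2=1$, regularity in the compact sector and decay in the non-compact sector fix the generating function up to a constant. For $\beta=1,4$, no integral of dimension higher than one is needed to write it, whatever the size of $Q$.

Equation~\eqref{FAI} also shows what remains of semiclassical exactness in the orthogonal class. The residues are still labelled by the permutations of the fermionic entries of $\Lambda$, that is, by the standard and Andreev--Altshuler saddles. The rational one-loop factor of each saddle is replaced by a derivative of a finite determinant of integrals.

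Apart from Eq.~\eqref{GOE}, we have not fixed the normalization of the measure. Our results are restricted to dimension zero, and they do not remove the difficulty with the effective action at physical sources pointed out in Ref.~\cite{RB}.

\appendix

\section{Reduction of $S_N$ to a determinant of fixed size}

We prove Eqs.~\eqref{fin2} and \eqref{fin14}, for any fixed $\ell>0$. Let $\mathcal P_k$ be the space of polynomials of degree less than $k$. The determinant of $k$ linear forms on $\mathcal P_k$ is taken in the monomial basis. We use two elementary facts.

\emph{Bordering.} Let $\mathsf T:\mathcal P_j\to\mathcal P_{j+k}$ raise all degrees by exactly $k$, with leading coefficients independent of $z$. Let the forms $\lambda_1,\dots,\lambda_k$ vanish on its image. For any forms $\mu_1,\dots,\mu_j$,
\[
\det[\lambda;\mu]_{\mathcal P_{j+k}}\doteq\det[\lambda]_{\mathcal P_k}\ \det[\mu\circ\mathsf T]_{\mathcal P_j}.
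\]
This is seen in the basis $1,\dots,t^{k-1},\mathsf T1,\dots,\mathsf Tt^{j-1}$.

\emph{Removing moments.} Suppose that a determinant on $\mathcal P_{L+k}$ contains the $L$ rows $q\mapsto\int_{-\ell}^0t^iq\,|t|^\tau dt$, $i<L$. Up to a constant, it is then the determinant of the other $k$ rows on $q_0,\dots,q_{k-1}$. This is seen in the basis $1,\dots,t^{L-1},q_0,\dots,q_{k-1}$.

\subsection{The case $\beta=2$}

By Andr\'eief's identity,
\[
S_N\doteq\det\left[\int_{-\ell}^0t^{i+j}|t|^\tau\frac{\prod_k(x_k-t)}{\prod_k(y_k-t)}\,dt\right]_{i,j<N}.
\]
Replace the $N$ functions $t^i/\prod_k(y_k-t)$ by the $t^i$ with $i<L$ and the $1/(y_k-t)$. This multiplies the determinant by $\pm\Delta(y)$. Then border, taking for $\mathsf T$ the multiplication by $\prod_k(x_k-t)$ and for $\lambda$ the evaluations at the $x_k$. This gives a factor $\Delta(x)$. Removing the moments yields Eq.~\eqref{fin2}.

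\subsection{Preliminaries for $\beta=1,4$}

Put $\alpha=\kappa/d_B$, $W(t)=|t|^\alpha\prod_a(z_a-t)^{-d_a/2}$ and $\sigma=tPA$. The allowed range $\tau>-1$ is $\alpha>-1$ for $\beta=1$ and $\alpha>0$ for $\beta=4$. On this range $S_N>0$, and the ratio $\det\mathsf B_N/(\Omega\Delta_A^9S_N^2)$ is analytic in $\alpha$. It is therefore enough to show that this ratio is independent of $z$ for large $\alpha$, which we now assume.

Let $\gamma$ run over $r$ contours: the $l$ intervals, and small circles around the $h$ double invariants. On each of them, $\omega_0=W^{-\eta}dt/\sigma$ up to a constant phase. We claim that
\begin{equation}
\det\Big[\int_\gamma t^k\omega_0\Big]_{k<r}\doteq\Omega .
\label{period}
\end{equation}
The Dixon--Anderson formula \cite{Dixon,Anderson} states that, for $w_0<\dots<w_r$ and ${\rm Re}\,s_a>0$,
\[
\det\Big[\int_{w_{a-1}}^{w_a}t^k\prod_{b=0}^r|t-w_b|^{s_b-1}dt\Big]_{1\leq a\leq r,\ 0\leq k<r}=\frac{\prod_b\Gamma(s_b)}{\Gamma(\sum_bs_b)}\prod_{a<b}(w_b-w_a)^{s_a+s_b-1}.
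\]
For $\beta=4$, apply it to the points $0,z_1,\dots,z_r$. Take the exponent $\alpha$ at the origin, $1/2$ at the simple points, and a common exponent $s$ at the double points. Continue to $s=-1$. Only the last $h$ rows have poles. Their polar parts are invertible triangular combinations of the residues at the double points. Comparing the poles of order $h$, we find that the left side of Eq.~\eqref{period} is a non-zero constant times
\[
\prod_az_a^{s_a-1-\eta\alpha}\prod_{a<b}|z_a-z_b|^{s_a+s_b-1},\qquad s_a=\tfrac12\ \text{(simple)},\quad s_a=-1\ \text{(double)}.
\]
For $\beta=1$, the substitution $t\to1/t$ gives the same arrangement of points, with exponent $\alpha+1-\sum_as_a$ at the origin. It leads to the same expression. Since $2\eta\alpha=\eta\tau-1$, this expression is $\Omega$.

De Bruijn's formulas \cite{deBruijn} express $S_N$ as a constant times the Pfaffian of the antisymmetric part of
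\begin{equation}
\Big[\int_{-\ell}^0t^iW\,(t^jW)'\,dt\Big]_{i,j<2N}\quad(\beta=4),\qquad\Big[\int_{-\ell}^0t^iW(t)\int_0^ts^jW(s)\,ds\,dt\Big]_{i,j<N}\quad(\beta=1).
\label{dB}
\end{equation}
An integration by parts shows that the symmetric part has rank one in both cases. Such a term does not change the determinant of an antisymmetric matrix of even size, because the adjugate is antisymmetric. Hence $S_N^2$ is a constant times the determinant of the matrix \eqref{dB}.

\subsection{The case $\beta=4$}

The map $\mathsf Tq=\sigma(qW)'/W$ raises degrees by $r$. The forms $q\mapsto\int_\gamma q\,\omega_0$ vanish on its image, since $W$ vanishes at the ends of the intervals. The entries of the matrix \eqref{dB} are $\pm\mu_i(\mathsf Tt^j)$, where
\[
\mu_i(q)=\int_{-\ell}^0\frac{t^i}{A^3}\,q\,|t|^\tau dt.
\]
Bordering and Eq.~\eqref{period} produce the factor $\Omega$. Next replace the $2N$ functions $t^i/A^3$ by the $t^i$ with $i<L$ and the $(y_j-t)^{-k}$ with $k=1,2,3$. This multiplies the determinant by $\pm\Delta_A^9$. Removing the moments yields Eq.~\eqref{fin14}.

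\subsection{The case $\beta=1$}

Let $\mathsf Tf=(\sigma Wf)'/W=\sigma f'+\rho f$. Here $\rho$ is a polynomial of degree $r$, with leading coefficient $\rho_r=\alpha+1+l/2+2h$. Since $\sigma W$ vanishes at the origin,
\begin{equation}
\int_0^tW\,\mathsf Tf\,ds=\sigma Wf .
\label{prim}
\end{equation}
The polynomials $\mathsf Tt^j$ with $j<L$ have degrees $r,\dots,N-1$. To complete them to a basis of $\mathcal P_N$, let $f_\gamma(t)=\int_\gamma\omega_0(s)/(s-t)$. The $s$-derivative of $1/[W(s)(s-t)]$ integrates to zero on $\gamma$. Adding it to $\mathsf Tf_\gamma$ gives
\[
\mathsf Tf_\gamma(t)=\int_\gamma\omega_0(s)\left[\frac{\sigma(t)-\sigma(s)-\sigma'(s)(t-s)}{(t-s)^2}-\frac{\rho(t)-\rho(s)}{t-s}\right].
\]
The bracket is a polynomial in $(s,t)$ of total degree $r-1$. Its top part is $\sum_{k<r}(k+1-\rho_r)s^kt^{r-1-k}$. So the $\mathsf Tf_\gamma$ belong to $\mathcal P_r$, and by Eq.~\eqref{period} the determinant of their coefficients is a non-zero constant times $\Omega$.

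Replace the monomials $s^j$ in the matrix \eqref{dB} by this basis. We have $\sigma W^2=\pm|t|^\tau A^3$, so Eq.~\eqref{prim} gives
\[
\Omega\,S_N^2\doteq\det\Big[\int_{-\ell}^0t^iA^3f\,|t|^\tau dt\Big],
\]
where $i<N$ and $f$ runs over $1,\dots,t^{L-1}$ and the $f_\gamma$. Now border, using the multiplication by $A^3$ and the forms $q(x_i)$, $q'(x_i)$, $q''(x_i)$. Their determinant on $\mathcal P_{3h}$ is a constant times $\Delta_A^9$. Finally remove the moments. The row of $f_\gamma$ becomes $\int_\gamma\hat q_b\,\omega_0$, and we obtain Eq.~\eqref{fin14}.

\end{document}
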